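# A SHORT PROOF OF THE INTEGRAL TEST FOR THE TAILS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Doss and Sellke (1982) gave an integral test for the almost sure upper envelopes of the tails of a Dirichlet process. This note derives the test from the Laplace transform of the gamma distribution and two one-line inequalities. For positive, continuous, nondecreasing envelopes, their condition is shown to be sufficient for every parameter measure, and necessary when that measure has no atoms. With atoms necessity can fail, and the same proof gives the exact criterion.

*Key words and phrases.* Dirichlet process, gamma process, integral test.

**1. Introduction.** Fix a finite nonnull measure $\alpha$ on $\mathbb R$ and put $\alpha_0=\alpha/\alpha(\mathbb R)$. A measure and its distribution function will share a symbol. Throughout, $F$ is a Dirichlet process with parameter $\alpha$ (Ferguson, 1973). This means that for each finite Borel partition $A_1,\dots,A_k$ of the line, $(F(A_1),\dots,F(A_k))$ has the Dirichlet law with parameters $\alpha(A_1),\dots,\alpha(A_k)$.

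Although $F$ has mean $\alpha_0$, Doss and Sellke (1982) found that its tails are far lighter than those of $\alpha_0$. Suppose for now that $0<\alpha_0(t)<1$ for all $t$, and set

$$L_-=\limsup_{t\to-\infty}\frac{F(t)}{h(\alpha_0(t))},\qquad L_+=\limsup_{t\to\infty}\frac{1-F(t)}{h(1-\alpha_0(t))}.$$

Doss and Sellke take $h$ to be positive, strictly increasing and convex on some interval $(0,\varepsilon)$. Only the behavior of $h$ near $0$ matters, and constant factors are irrelevant. Replacing such an $h$ by $h(\min(u,\varepsilon/2))/h(\varepsilon/2)$ therefore brings it under the following statement.

**THEOREM.** *Let $h:(0,1]\to(0,1]$ be continuous and nondecreasing.*

(a) *For every $\alpha$, we have $L_-=L_+=0$ a.s. if*

$$\int_0^1\log h(u)\,du>-\infty. \tag{1}$$

(b) *If $\alpha$ has no atoms and* (1) *fails, then $L_-=L_+=\infty$ a.s.*

(c) *For every $\alpha$, we have $L_-=0$ a.s. if*

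$$\int\log h(\alpha_0(x))\,d\alpha_0(x)>-\infty, \tag{2}$$

*and $L_-=\infty$ a.s. otherwise. The same holds for $L_+$, with $h(\alpha_0([x,\infty)))$ in place of $h(\alpha_0(x))$.*

For instance, a function equal to $\exp\{-1/(u|\log u|^\delta)\}$ near $0$ satisfies (1) exactly when $\delta>1$. Parts (a) and (b) are the theorem of Doss and Sellke. They state it with no restriction on atoms, but the Example below shows that (b) is then false. Part (c) is the form that holds for all $\alpha$.

The original proof rests on the test of Fristedt (1967) for upper functions of subordinators. Later accounts include Ghosal and van der Vaart (2017, Theorem 4.22) and Palacios Ramírez, de Carvalho and Gutiérrez (2022, Theorem 1); the latter quote the result for atomless $\alpha$. Tests of Fristedt's type are treated by Bertoin (1996, Section III.4) and by Kühn (2021), who replaces convexity of $h$ by conditions on the process. The usual method is to estimate the process along a sequence of times and apply the two Borel–Cantelli lemmas.

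Our proof of the Theorem needs no Lévy measure, no sequence of times and no Borel–Cantelli lemma. Write $H=h\circ\alpha_0$. If $\int dF/H$ is finite, then $F=o(H)$ in the left tail. If $F=O(H)$, then $\int dF/\sqrt H$ is finite. Finiteness of either integral is decided by a logarithmic moment, and a logarithmic moment does not distinguish $H$ from $\sqrt H$.

The ingredients are classical. The logarithmic moment criterion is due to Feigin and Tweedie (1989); see also Cifarelli and Regazzini (1990). We include its standard short proof by Laplace transforms, for which compare Tsilevich, Vershik and Yor (2000, Section 4) and Deng, Schilling and Xu (2020, Section 2). The two implications above are integral forms of Kronecker's lemma and of the Abel–Dini theorem on remainders of series. The contribution of this note is the observation that together they yield both halves of the test, which we have not seen elsewhere.

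After the Theorem we also give a direct proof of the lower envelopes, which Doss and Sellke took from Fristedt and Pruitt (1971). That argument is of the usual Borel–Cantelli kind and plays no part in the proof of the Theorem.

**2. Envelopes for the tails of $F$.** We now allow the support of $\alpha$ to have finite endpoints. Let $a=\inf\{t:\alpha(t)>0\}\ge-\infty$, and read $t\to-\infty$ as $t\downarrow a$. If $a$ is finite we assume that it is not an atom, since otherwise $\alpha(t)$ does not tend to $0$ and there is no tail to study. The right endpoint is treated likewise. The interval $(a,\infty)$ carries $\alpha$ and, almost surely, $F$, so integrals against these measures may be taken over it.

**LEMMA.** *Let $g\ge0$ be a Borel function. Then $\int g\,dF$ is a.s. finite if $\int\log(1+g)\,d\alpha<\infty$, and a.s. infinite otherwise.*

PROOF. Let $Z$ be independent of $F$ and gamma distributed with shape $\alpha(\mathbb R)$ and scale $1$. A Dirichlet vector is a vector of independent gamma variables divided by their sum, and it is independent of that sum. So for a finite Borel partition, the $ZF(A_i)$ are independent gamma variables with shapes $\alpha(A_i)$. Their Laplace transforms are $(1+\lambda)^{-\alpha(A_i)}$, whence

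$$E\exp\Big\{-\lambda Z\int g\,dF\Big\}=\exp\Big\{-\int\log(1+\lambda g)\,d\alpha\Big\},\qquad\lambda>0, \tag{3}$$

first for simple $g$ and then, by increasing limits, for all $g\geq0$.

If $\int\log(1+g)\,d\alpha=\infty$, then (3) vanishes at $\lambda=1$, so $\int g\,dF=\infty$ a.s. Otherwise let $\lambda\downarrow0$. By dominated convergence the right side tends to $1$ and the left side to $P\{\int g\,dF<\infty\}$. ∎

We also use the quantile transformation. For a distribution function $K$, let $K^{-1}(u)=\inf\{x:K(x)\ge u\}$. Then $K(K^{-1}(u))\ge u$, with equality if $K$ is continuous. Hence for nonincreasing $\varphi\ge0$,

$$\int\varphi(K)\,dK=\int_0^1\varphi\big(K(K^{-1}(u))\big)\,du\le\int_0^1\varphi(u)\,du, \tag{4}$$

again with equality if $K$ is continuous.

PROOF OF THE THEOREM. Put $H=h\circ\alpha_0$ on $(a,\infty)$. For $p>0$, the function $\log(1+H^{-p})$ differs from $-p\log H$ by at most $\log2$. By the Lemma, $\int H^{-p}\,dF$ is a.s. finite if (2) holds and a.s. infinite if it fails.

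Suppose that (2) holds, and take $p=1$. Since $H$ is nondecreasing, almost surely

$$\frac{F(t)}{H(t)}\le\int_{(a,t]}\frac{dF}{H}\longrightarrow0\qquad\text{as }t\downarrow a.$$

Suppose that (2) fails, and take $p=1/2$. On the event $L_-<\infty$ there is a finite random $C$ with $F\le CH$ throughout $(a,\infty)$, because $F\le 1$ and $H$ is positive and nondecreasing. On that event (4) gives

$$\int\frac{dF}{\sqrt H}\le\sqrt C\int\frac{dF}{\sqrt F}\le\sqrt C\int_0^1\frac{du}{\sqrt u}=2\sqrt C<\infty.$$

The event therefore has probability $0$. This proves (c) for the left tail.

By (4) with $K=\alpha_0$ and $\varphi=-\log h$, condition (1) implies (2), and the two are equivalent when $\alpha$ has no atoms. This gives (a) and (b) for the left tail.

For the right tail, apply these results to $F^*(A)=F(-A)$, a Dirichlet process with parameter $\alpha^*(A)=\alpha(-A)$. Let $R(t)=F^*(t)/h(\alpha_0^*(t))$. As $h$ is continuous, $R$ is right continuous and

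$$R(t-)=\frac{1-F(-t)}{h(1-\alpha_0(-t))}.$$

So $R(t)$ and $R(t-)$ have the same upper limit at the left endpoint of $\alpha^*$, and this limit is $L_+$. ∎

We turn to lower envelopes. Let $\gamma$ be the gamma process, that is, the increasing process with stationary independent increments for which $\gamma(u)$ is gamma with shape $u$ and scale $1$. We may take $F(t)=\gamma(\alpha(t))/\gamma(\alpha(\mathbb R))$ (Ferguson, 1973). Put $\ell(u)=u^{-1}\log|\log u|$, which is decreasing on $(0,1/e)$. The two estimates that Doss and Sellke draw from Fristedt and Pruitt amount to

$$\liminf_{u\downarrow0}\frac{\log\gamma(u)}{\ell(u)}=-1\quad\text{a.s.} \tag{5}$$

To prove (5), integrate the gamma density and use $\frac12\le\Gamma(1+u)\le1$ to get

$$e^{-1}x^u\le P\{\gamma(u)\le x\}\le2x^u,\qquad 0<u,x\le1. \tag{6}$$

First let $c>1$ and $u_n=c^{-n}$. For large $n$, (6) gives $P\{\log\gamma(u_n)\le-c\ell(u_n)\}\le2(n\log c)^{-c}$, which is summable. So almost surely, for all large $n$ and $u_{n+1}\le u\le u_n$,

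$$\frac{\log\gamma(u)}{\ell(u)}\ge-c\,\frac{\ell(u_{n+1})}{\ell(u_n)}.$$

The right side tends to $-c^2$. Letting $c\downarrow1$ shows that the lower limit in (5) is at least $-1$.

Next let $0<c<1$, $u_n=\exp(-n^{1/c})$ and $x_n=\exp\{-c\ell(u_n)\}=n^{-1/u_n}$. The events $\{\gamma(u_n)-\gamma(u_{n+1})\le x_n\}$ are independent, and by (6) they have probabilities at least $1/(en)$. Almost surely, infinitely many of them occur. Part (a) of the Theorem, applied with $\alpha$ equal to Lebesgue measure on $[0,1]$, shows that almost surely $\gamma(u)\le\exp\{-1/(u\log^2u)\}$ for all small $u$. At $u=u_{n+1}$ this bound is at most $x_n$ for large $n$, since

$$u_n/u_{n+1}\ge\exp(n^{1/c-1})\ge(n+1)^{2/c}\log n.$$

Thus $\gamma(u_n)\le2x_n$ infinitely often, and the lower limit is at most $-c$. Letting $c\uparrow1$ completes the proof of (5).

It follows that for each $\delta>0$, almost surely,

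$$F(t)\ge\exp\{-(1+\delta)\,\ell(\alpha(t))\}\qquad\text{for all }t>a\text{ close enough to }a. \tag{7}$$

If $\alpha$ has no atoms, $1+\delta$ cannot be replaced by a constant below $1$. Reflecting and taking left limits gives the same bound for $1-F(t)$ in terms of $\alpha((t,\infty))$. Doss and Sellke write (7) with $\alpha_0$ in place of $\alpha$. That version follows when $\alpha(\mathbb R)\ge1$, but in general its exponent needs the factor $1/\alpha(\mathbb R)$.

EXAMPLE. Let $v_n=e^{-n^2}$. Let $\alpha_0$ put mass $v_n-v_{n+1}$ at each of $n$ and $-n$ for $n\ge1$, and the remaining mass $1-2/e$ at $0$. Then $0<\alpha_0(t)<1$ for all $t$, and $\alpha_0(-n)=v_n$. Take $h(u)=\exp\{-1/(u|\log u|)\}$ near $0$. This function is strictly increasing and convex there, and it violates (1). However, apart from a finite contribution, the integral in (2) equals

$$-\sum_{n}\frac{v_n-v_{n+1}}{n^2v_n}\ge-\sum_n\frac1{n^2}>-\infty.$$

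By (c) and symmetry, $L_-=L_+=0$ a.s. Some restriction on the atoms is therefore needed in (b).

REMARK 1. Atoms do no harm unless they take up nearly all of the remaining tail. Suppose that $\alpha_0(t-)\ge c\,\alpha_0(t)$ for some $c>0$ and all $t$ near $a$. Then $\alpha_0(\alpha_0^{-1}(u))\le u/c$ for small $u$, and the identity in (4) shows that (2) implies (1). So (b) remains true for the left tail, and by reflection there is a corresponding statement for the right tail. This covers geometric tails, as well as the posterior parameters obtained by adding finitely many atoms in the interior of the support of an atomless $\alpha$.

REMARK 2. Doss and Sellke also quote from Fristedt and Pruitt that, for positive nondecreasing $h$, the variable $M=\liminf_{u\downarrow0}\gamma(u)/h(u)$ is a.s. $0$ or a.s. $\infty$. This too has a quick proof. By Blumenthal's zero–one law, $M$ is a.s. constant. Also $M/\gamma(1)$ is a function of the process $\{\gamma(u)/\gamma(1):u\le1\}$, and so is independent of $\gamma(1)$. If the constant were finite and positive, $\gamma(1)$ would be independent of itself, which is impossible.
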